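# An exact Cramér-Rao ordering on SO(3) for (dynamic) attitude estimation in isotropic Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note the intrinsic Fisher information matrix of Wahba's problem is shown to rank sets of vector sensors at every noise level, when the noise is isotropic and Gaussian. Increasing this matrix in the Loewner order makes the error angle of the optimal estimator stochastically smaller, for every matrix Fisher prior, including the uniform one. Conversely, a ranking valid for all these priors implies the Loewner order. In contrast with the linear Gaussian case, the better sensors need not be able to simulate the worse ones. For the uniform prior, a majorization condition on the eigenvalues already suffices. The result is first applied to sensor placement: for prescribed sensor accuracies, one placement minimizes all quantiles of the error angle, under every common rescaling of the noise. We then turn to attitude filtering with noise-free gyroscopes, where the covariance computed by the Invariant EKF is shown to rank the exact errors of the optimal filter.

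## I. Introduction

We study the estimation of an attitude $R\in SO(3)$ from noisy measurements of known vectors, that is, Wahba's problem [1] and its dynamic version (see [2] for a survey). For isotropic Gaussian noise, Bonnabel and Barrau [3] computed the Fisher information matrix $J$ that enters the intrinsic Cramér-Rao bound of Smith [4]. They found that it does not depend on $R$, and that with noise-free gyroscopes $J^{-1}$ is the covariance computed by the Invariant Extended Kalman Filter (IEKF). Two sets of sensors can thus be compared through a single matrix inequality. We ask whether this comparison is right: *does the set with the smaller bound give the more accurate estimate?*

A lower bound cannot settle this. The classical links between $J$ and the actual error are asymptotic, for small noise or large samples [5], [6], [7]. For large noise $\operatorname{Tr}J^{-1}$ even exceeds $\pi^2$, the largest possible squared error. At a fixed noise level, general inequalities rank the mutual information [8] and the probability of identifying $R$ among finitely many candidates [9]. To our knowledge, estimation errors had been ranked only when one set of sensors can simulate the other [10], [11], which is a strictly stronger requirement.

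In Section II we answer the question positively for the whole distribution of the error angle, at every noise level and for every matrix Fisher prior, and we prove a converse. The proof rests on an exact formula for the derivative of the risk with respect to $J$. For the uniform prior we also show that equalizing the eigenvalues of $J$ reduces the error, which solves the sensor placement problem without linearization. Section III treats a rotating body with known angular velocity, and Section IV explains what the IEKF covariance does and does not say about exact errors.

## II. An exact Cramér-Rao ordering on SO(3)

### A. The classical linear case

Consider two linear Gaussian models for the same vector parameter, with known noise covariances and invertible information matrices $J'\succeq J$. The least squares estimates are sufficient, and their errors have laws $\mathcal N(0,J'^{-1})$ and $\mathcal N(0,J^{-1})$. Adding independent noise to the first estimate reproduces the second. The first model is therefore at least as good in every decision problem [11]. We will see in Section II-F that this argument is not available on $SO(3)$.

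### B. Direct comparison of the errors on SO(3)

*1) Preliminaries.* We write $\langle A,B\rangle=\operatorname{Tr}(A^TB)$, $\|\cdot\|$ for the associated norm, and $dR$ for the Haar probability measure. The letter $G$ denotes a square matrix with independent standard Gaussian entries. A *suite* of sensors delivers
$$X_k=R^Td_k+V_k,\qquad k=1,\dots,n,$$
where the $d_k$ are known, and the $V_k\sim\mathcal N(0,\sigma_k^2I)$ are independent of each other and of $R$. Let
$$M=\sum_k\frac{d_kd_k^T}{\sigma_k^2},\qquad B=\sum_k\frac{d_kX_k^T}{\sigma_k^2}.$$
Given $R$, the matrix $B$ has the law of $MR+M^{1/2}G$. With respect to the law of pure noise ($X_k=V_k$), the data have density
$$\exp\left(\langle B,R\rangle-\tfrac12\operatorname{Tr}M\right).\tag{1}$$
Writing $(d)_\times x=d\times x$, the information matrix of [3] is
$$J=\sum_k\frac{(d_k)_\times^T(d_k)_\times}{\sigma_k^2}=\operatorname{Tr}(M)I-M.$$
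The matrices $J$ and $M$ determine each other, and every $M\succeq0$ comes from some suite. All information matrices below are of this form.

Let $R$ have the *matrix Fisher* prior $e^{\langle A,R\rangle}dR/Z(A)$, where $A\in\mathbb R^{3\times3}$ and $Z(A)$ is the normalizing constant. By (1), the posterior is matrix Fisher with parameter $A+B$ (see also [12]). Let $\hat R$ be a measurable maximizer of $\langle A+B,\cdot\rangle$ on $SO(3)$. Its error angle is
$$\theta(J,A)=|\log(R\hat R^T)|\in[0,\pi],\qquad\text{so that}\qquad\langle R,\hat R\rangle=1+2\cos\theta(J,A).$$
We write $\theta'\le_{st}\theta$ if $\mathbf P(\theta'>x)\le\mathbf P(\theta>x)$ for all $x$. We check in Section II-D that the law of $\theta(J,A)$ depends only on $J$ and $A$, and that $\hat R$ is optimal, in the sense that its error angle is $\le_{st}$ that of any estimator. For the squared Frobenius loss this optimality is classical [12], [13].

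Put $\theta(J)=\theta(J,0)$. When $A=0$ and $J\succ0$, $\hat R$ is the almost surely unique solution of Wahba's problem. By equivariance, its error angle then has the law of $\theta(J)$ for *every fixed* $R$.

*2) Main results.*

**Theorem 1.** *For two suites with information matrices $J$ and $J'$, the following are equivalent.*

1. *$J'\succeq J$.*
2. *$\theta(J',A)\le_{st}\theta(J,A)$ for every $A\in\mathbb R^{3\times3}$.*
3. *$\mathbf E\,\theta(J'+J'')^2\le\mathbf E\,\theta(J+J'')^2$ for the information matrix $J''$ of every additional suite.*

*If they hold and $J'\ne J$, then $\mathbf E\,\theta(J',A)^2<\mathbf E\,\theta(J,A)^2$ for every $A$.*

Without prior information, a weaker condition is enough.

**Theorem 2.** *Let $j_1\le j_2\le j_3$ and $j_1'\le j_2'\le j_3'$ be the eigenvalues of the information matrices $J$ and $J'$ of two suites. If*
$$j_1'\ge j_1,\qquad j_1'+j_2'\ge j_1+j_2,\qquad\operatorname{Tr}J'\ge\operatorname{Tr}J,\tag{2}$$
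*then $\theta(J')\le_{st}\theta(J)$. If $J'=\frac13\operatorname{Tr}(J)I$ and $J\neq J'$, the two laws are distinct.*

### C. Application to Wahba's problem and sensor placement

We give two consequences before turning to the proofs. Note that $\theta(jI)$ is a one-parameter family of laws: it is the angle of the rotation nearest to $\sqrt{j/2}\,I+G$.

**Proposition 1.** *Let $J\succ0$ and $\bar j=\frac13\operatorname{Tr}J$. Then*
$$\theta(\bar jI)\le_{st}\theta(J)\le_{st}\theta(j_1I),\tag{3}$$
*and equality in law holds on either side only if $J=\bar jI$. Every estimator $\tilde R$, biased or not, satisfies for all $x$*
$$\sup_R\mathbf P_R\left(|\log(R\tilde R^T)|>x\right)\ge\mathbf P\left(\theta(\bar jI)>x\right).$$

*Proof.* The left side of (3) follows from Theorem 2 and the right side from Theorem 1. The supremum over $R$ is at least the uniform average, which is at least $\mathbf P(\theta(J)>x)$ by optimality of $\hat R$. ∎

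Suppose now that $n\ge2$ sensors have prescribed accuracies $w_k=|d_k|^2/\sigma_k^2$, with $w_1\ge\dots\ge w_n>0$ and sum $w$, and that their directions can be chosen. Set
$$m_1^*=\max\left(w_1,\frac w3\right),\qquad m_2^*=\max\left(w_2,\frac{w-m_1^*}2\right),\qquad m_3^*=w-m_1^*-m_2^*.$$

**Proposition 2.** *There is a placement for which $M$ has eigenvalues $m_1^*,m_2^*,m_3^*$. Its information matrix $J^*$ satisfies $\theta(J^*)\le_{st}\theta(J)$ for every placement of the same sensors.*

*Proof.* The Gram matrix of the vectors $d_k/\sigma_k$ has diagonal $(w_k)$ and the same nonzero eigenvalues as $M$. By the Schur-Horn theorem [14], a real symmetric matrix with given diagonal and spectrum exists exactly when the spectrum majorizes the diagonal. The attainable spectra $m_1\ge m_2\ge m_3\ge0$ of $M$ are therefore those with sum $w$ such that $m_1\ge w_1$ and $m_1+m_2\ge w_1+w_2$. The triple $m^*$ is one of them. Every such spectrum satisfies $m_1\ge m_1^*$ and
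$$m_1+m_2\ge\max\left(w_1+w_2,\frac{w+m_1^*}2\right)=m_1^*+m_2^*.$$
Since $j_a=w-m_a$, condition (2) holds with $J'=J^*$. ∎

When $w_1\le w/3$, the optimal placement is a tight frame, $M=\frac w3I$. For two sensors separated by an angle $\alpha\in(0,\pi/2]$, we have $m_1+m_2=w$ and $m_1m_2=w_1w_2\sin^2\alpha$, so the error decreases stochastically with $\alpha$.

The spectrum $m^*$ is known to optimize the capacity of multi-user channels [15] and the frame potential [16]. The use of majorization to optimize many functions of an information matrix at once goes back to Kiefer [17]. What is new in Proposition 2 is that the criterion is the exact nonlinear error.

### D. Proof of Theorem 1

We interpolate between the two Gaussian models, as in Slepian's method [9]. Steps 1 to 3 are written on $SO(p)$, $p\ge2$, with $d_k\in\mathbb R^p$ and the same definitions of $M$, $B$, the prior and $\hat R$.

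*1) The risk as a Gaussian integral.* We first recall the classical solution of Wahba's problem [18]. A rotation $Q$ maximizes $\langle K,\cdot\rangle$ if and only if $S=KQ^T$ is symmetric and its eigenvalues satisfy $s_a+s_b\ge0$ for $a\ne b$. Indeed, $\langle K,EQ\rangle=\langle S,E\rangle$, so these are the first and second order conditions at $E=I$. Conversely, if $E$ rotates orthogonal planes with projectors $\Pi_k$ by angles $\varphi_k$, then
$$\operatorname{Tr}S-\langle S,E\rangle=\sum_k(1-\cos\varphi_k)\operatorname{Tr}(S\Pi_k)\ge0.\tag{4}$$
The ordered eigenvalues satisfy $s_1\ge\dots\ge s_{p-1}\ge|s_p|$. They are the singular values of $K$, with the last one carrying the sign of $\det K$. We denote by $v_1,\dots,v_p$ corresponding orthonormal eigenvectors of $S$.

Let $\Sigma$ be the closed set of matrices $K$ with $s_{p-1}+s_p=0$. Outside $\Sigma$, (4) shows that the maximizer is unique and nondegenerate, hence smooth in $K$. Moreover,
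$$\dim\Sigma\le p^2-2.\tag{5}$$
To see this, note that the pairs $(S,Q)$ with $s_{p-1}+s_p=0$ form a semialgebraic set of dimension $p^2-1$. The map $(S,Q)\mapsto SQ$ sends it onto $\Sigma$. Each fibre contains a circle, because by (4) a rotation in the plane of $v_{p-1},v_p$ produces another maximizer.

Fix a smooth function $\psi$ with $\psi>0$ and $\psi'>0$ on $[-p,p]$, and let
$$u(K,Q)=\int\psi(\langle R,Q\rangle)\,e^{\langle K,R\rangle}dR.$$
When $Q$ maximizes $\langle K,\cdot\rangle$, the substitution $R=EQ$ shows that $u(K,Q)$ equals
$$U(K):=\int\psi(\operatorname{Tr}E)\,e^{\langle S,E\rangle}dE.$$
This depends only on the $s_a$. It is thus continuous in $K$ and independent of the choice of maximizer. By (1),
$$F(M):=\mathbf E\,\psi(\langle R,\hat R\rangle)=\frac{e^{-\operatorname{Tr}M/2}}{Z(A)}\,\mathbf E\,U(A+M^{1/2}G).\tag{6}$$
By dominated convergence, $F$ is continuous on $\{M\succeq0\}$. The indicator of a half-line $[x,\infty)$ is a bounded pointwise limit of such functions $\psi$. Hence the law of the error depends only on $M$ and $A$, and to prove a stochastic ordering it suffices to compare $F(M)$ and $F(M')$ for every $\psi$.

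*2) The Hessian in $Q$.* For a symmetric matrix $S$, with entries taken in an orthonormal eigenbasis of $S$, put
$$h_{ab}=\frac12\int\psi'(\operatorname{Tr}E)\,(E_{ab}-E_{ba})^2\,e^{\langle S,E\rangle}dE>0,\qquad a\ne b.$$

**Lemma 1.** *If $S=KQ^T$ is symmetric and $\Omega$ is skew-symmetric, then in this basis*
$$u(K,e^{t\Omega}Q)=u(K,Q)-\frac{t^2}2\sum_{a<b}(s_a+s_b)\,h_{ab}\,\Omega_{ab}^2+O(t^3).\tag{7}$$
*Moreover, $U(K)=\max_Qu(K,Q)$ for every $K$.*

*Proof.* For any $Q$, let $C=KQ^T$ and $f(t)=u(K,e^{t\Omega}Q)$. The substitution $R=e^{r\Omega}EQ$ gives
$$f(t+r)=\int\psi(\langle E,e^{t\Omega}\rangle)\exp\langle C,e^{r\Omega}E\rangle\,dE.$$
Differentiating in $t$, and then in $r$, we obtain
$$f'(0)=\int\psi'(\operatorname{Tr}E)\langle\Omega,E\rangle\,e^{\langle C,E\rangle}dE,$$
$$f''(0)=-\int\psi'(\operatorname{Tr}E)\langle\Omega,E\rangle\langle\Omega C,E\rangle\,e^{\langle C,E\rangle}dE.$$

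Suppose $C=S$ is symmetric. The map $E\mapsto E^T$ preserves the measure $\psi'(\operatorname{Tr}E)e^{\langle S,E\rangle}dE$ and changes the sign of $\langle\Omega,E\rangle$. Hence $f'(0)=0$, and in $f''(0)$ we may replace $\Omega S$ by its skew part, whose entries are $\frac12(s_a+s_b)\Omega_{ab}$. Conjugation by diagonal sign matrices also preserves this measure, so the functions $E_{ab}-E_{ba}$, $a<b$, are orthogonal for it. This proves (7).

Now let $Q$ maximize $u(K,\cdot)$, and take $\Omega=C-C^T$. Then $\langle\Omega,E\rangle=\langle C,E\rangle-\langle C,E^T\rangle$, and symmetrizing gives
$$0=f'(0)=\frac12\int\psi'(\operatorname{Tr}E)\langle\Omega,E\rangle\left(e^{\langle C,E\rangle}-e^{\langle C,E^T\rangle}\right)dE.$$
The integrand is nonnegative, so $\langle\Omega,E\rangle=0$ for all $E$, and thus $\Omega=0$. Therefore $C$ is symmetric, and (7) forces $s_a+s_b\ge0$. By Step 1, $Q$ maximizes $\langle K,\cdot\rangle$. ∎

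The last assertion of the lemma gives the optimality of $\hat R$ announced in Section II-B.

*3) The derivative of the risk.*

**Lemma 2.** *Let $M\succ0$ and let $D$ be symmetric. Then*
$$\frac d{dt}\bigg|_{t=0}F(M+tD)=\frac{e^{-\operatorname{Tr}M/2}}{2Z(A)}\;\mathbf E\sum_{a<b}\frac{h_{ab}}{s_a+s_b}\left(v_a^TDv_a+v_b^TDv_b\right),\tag{8}$$
*where $s_a$, $v_a$ and $h_{ab}$ are computed at $K=A+M^{1/2}G$. Each ratio $h_{ab}/(s_a+s_b)$ is integrable.*

*Proof.* Let $K=SQ\notin\Sigma$, with maximizer $Q$, and let $K_t=K+tCQ$ for an arbitrary matrix $C$. The maximizer for $K_t$ is $Q_t=e^{t\Omega+O(t^2)}Q$ for some skew-symmetric $\Omega$. Symmetry of $K_tQ_t^T$ gives $S\Omega+\Omega S=C-C^T$, so in the basis $(v_a)$
$$\Omega_{ab}=\frac{C_{ab}-C_{ba}}{s_a+s_b}.$$
By Lemma 1, $\partial_Qu$ vanishes at $(K_t,Q_t)$. Differentiating this identity shows that the mixed derivative $\partial_K\partial_Qu\,[CQ,\Omega]$ equals $-\partial_Q^2u\,[\Omega,\Omega]$. Thus the second derivative of $U(K_t)=u(K_t,Q_t)$ is $\partial_K^2u\,[CQ,CQ]-\partial_Q^2u\,[\Omega,\Omega]$. By (7),
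$$\frac{d^2}{dt^2}\bigg|_{t=0}U(K_t)=\int\psi(\langle R,Q\rangle)\langle CQ,R\rangle^2e^{\langle K,R\rangle}dR+\sum_{a<b}\frac{h_{ab}(C_{ab}-C_{ba})^2}{s_a+s_b}\ \ge0.\tag{9}$$

Let $z$ be a unit vector, and let $\partial_{z,i}$ be the derivative in the direction $ze_i^T$, where $(e_i)$ is the standard basis. This direction corresponds to $C=z(Qe_i)^T$. Since $R$ and $Q$ are orthogonal,
$$\sum_i\langle ze_i^T,R\rangle^2=1,\qquad\sum_i(C_{ab}-C_{ba})^2=(v_a^Tz)^2+(v_b^Tz)^2.$$
Write $D=\sum_k\delta_kz_kz_k^T$ with orthonormal $z_k$, and set $L=\sum_{k,i}\delta_k\partial_{z_k,i}^2$. Summing (9) gives, outside $\Sigma$,
$$LU=\operatorname{Tr}(D)\,U+\sum_{a<b}\frac{h_{ab}}{s_a+s_b}\left(v_a^TDv_a+v_b^TDv_b\right).\tag{10}$$

The density $\rho_M$ of $A+M^{1/2}G$ satisfies the heat equation $\frac d{dt}\big|_{t=0}\rho_{M+tD}=\frac12L\rho_M$. As $U=O(e^{\sqrt p\|K\|})$, we may differentiate (6) under the integral.

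It remains to move $L$ from $\rho_M$ to $U$. By (5), almost every line parallel to $z_ke_i^T$ misses $\Sigma$. On such a line $U$ is smooth, and convex by (9). Its first derivative is that of $u$ at fixed $Q$, so it is also $O(e^{\sqrt p\|K\|})$. Two integrations by parts along the line therefore produce no boundary terms. By the theorems of Fubini and Tonelli,
$$\int\rho_M\,\partial_{z_k,i}^2U\,dK=\int U\,\partial_{z_k,i}^2\rho_M\,dK<\infty.$$
Taking $D=I$ in (10) now proves the integrability claim. For general $D$, the term $\operatorname{Tr}(D)U$ of (10) cancels the derivative of the factor $e^{-\operatorname{Tr}M/2}$ in (6), and (8) remains. ∎

**Proposition 3.** *On $SO(p)$, with any matrix Fisher prior, suppose that the two smallest eigenvalues of $M'-M$ have a nonnegative sum. Then $\|\hat R-R\|$ is stochastically smaller for $M'$ than for $M$.*

*Proof.* With $D=M'-M$, every term of (8) is nonnegative. Integrating along $M+\varepsilon I+tD$, $0\le t\le1$, and letting $\varepsilon\to0$ gives $F(M')\ge F(M)$. Finally, $\|\hat R-R\|^2=2p-2\langle R,\hat R\rangle$. ∎

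The Fisher information on $SO(p)$ is the form $\Omega\mapsto\operatorname{Tr}(\Omega^TM\Omega)$ on skew-symmetric matrices. Its eigenvalues are proportional to the pairwise sums of those of $M$, so the hypothesis of Proposition 3 is again the Loewner order.

From now on $p=3$. For $\{a,b,c\}=\{1,2,3\}$ we have $v_a^TDv_a+v_b^TDv_b=v_c^T\dot Jv_c$, where $\dot J=\operatorname{Tr}(D)I-D$ is the variation of $J$. With $\tau_c=h_{ab}/(s_a+s_b)$, formula (8) becomes
$$\dot F=\operatorname{Tr}(\Gamma\dot J),\qquad\Gamma=\frac{e^{-\operatorname{Tr}M/2}}{2Z(A)}\,\mathbf E\sum_c\tau_c\,v_cv_c^T.\tag{11}$$

*4) Conclusion.* Proposition 3 shows that statement 1 implies statement 2.

For strictness, note that the $\tau_c$ are bounded below by a positive constant when $K\notin\Sigma$ stays in a bounded set. Hence $\Gamma\succeq\gamma I$ along the segments used above, with $\gamma>0$ independent of $\varepsilon\in(0,1]$. This gives $F(M')-F(M)\ge\gamma\operatorname{Tr}(J'-J)$, which is positive if $J'\ne J$. Two distinct, stochastically ordered laws on $[0,\pi]$ have distinct second moments.

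Statement 2 implies statement 3, by conditioning on the data of the additional suite. Indeed, these data turn the uniform prior into a matrix Fisher prior.

To show that statement 3 implies statement 1, we add one very accurate sensor. Let $e$ be a unit vector and let $J\succ0$. We claim that for the suite $M+\ell ee^T$ and $A=0$, the error converges in law, as $\ell\to\infty$, to a rotation about $e$ by the angle
$$\arg\left(\sqrt j+g_1+ig_2\right),\qquad j=e^TJe,\tag{12}$$
where $g_1,g_2$ are independent standard Gaussians.

Take $R=I$ and write $B=B_0+\ell ex_\ell^T$. Here $B_0=M+M^{1/2}G$ and $x_\ell=e+g/\sqrt\ell$, with $g$ an independent standard Gaussian vector. Choose rotations $T_\ell\to I$ with $T_\ell x_\ell=|x_\ell|e$. For any rotation $Q$ fixing $e$, comparing $\hat R$ with $QT_\ell$ gives
$$0\le\ell\left(|x_\ell|-e^T\hat Rx_\ell\right)\le\langle B_0,\hat R-QT_\ell\rangle.$$
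Every limit point of $\hat R$ therefore fixes $e$ and maximizes $\langle B_0,\cdot\rangle$ among the rotations
$$ee^T+\cos\varphi\,(I-ee^T)+\sin\varphi\,(e)_\times.$$
The coefficients $\langle B_0,I-ee^T\rangle$ and $\langle B_0,(e)_\times\rangle$ are independent Gaussians, with means $j$ and $0$ and common variance $j$. This proves the claim, since the law of (12) is symmetric.

The absolute value of (12) is almost surely strictly decreasing in $j$. Apply statement 3 to the additional suite $M''=I+\ell ee^T$ and let $\ell\to\infty$. We get $e^TJ'e+2\ge e^TJe+2$. As $e$ is arbitrary, $J'\succeq J$. ∎

### E. Proof of Theorem 2

Here $A=0$. By (6), $F(M)$ then depends only on the spectrum of $M$. The main point is that information is most valuable about the least observed axis: if $M=\operatorname{diag}(m_1,m_2,m_3)$ with $m_1>m_2>m_3>0$, then
$$\Gamma_{11}>\Gamma_{22}\ge\Gamma_{33}>0.\tag{13}$$

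*1) Ordering of the weights.* Under the Haar measure, $E$ is a rotation by an angle $\varphi$ about an independent uniform axis $q$. In the eigenbasis of $S$, for $\{a,b,c\}=\{1,2,3\}$,
$$(E_{ab}-E_{ba})^2=4q_c^2\sin^2\varphi,\qquad\langle S,E\rangle=\cos\varphi\operatorname{Tr}S+(1-\cos\varphi)\sum_ks_kq_k^2.$$
If $s_c>s_{c'}$, exchanging the coordinates $q_c$ and $q_{c'}$ shows that
$$\int(q_c^2-q_{c'}^2)\exp\Big((1-\cos\varphi)\sum_ks_kq_k^2\Big)\,dq\ge0.$$
So the numerator of $\tau_c$ is at least that of $\tau_{c'}$, while its denominator $\operatorname{Tr}S-s_c$ is smaller. Almost surely, then,
$$\tau_1>\tau_2>\tau_3>0.\tag{14}$$

*2) Ordering of the eigenvector overlaps.* We use the one-particle eigenvector moment flow of Bourgade and Yau [19, Theorems 2.3 and 3.1], which reads as follows. Let $W_t$ be a standard Brownian motion in the Euclidean space of real symmetric matrices, and let $N$ be symmetric with simple spectrum. Then the eigenvalues $\lambda_c(t)$ of $N+W_t$ almost surely never collide. Let $o_c(t)$ be the unit eigenvectors and $z$ a fixed unit vector. The conditional expectations given the eigenvalue path, $f_c(t)=\mathbf E[(z^To_c(t))^2\mid\lambda(\cdot)]$, satisfy
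$$\dot f_c=\sum_{c'\ne c}r_{cc'}(f_{c'}-f_c),\qquad r_{cc'}=\frac\kappa{(\lambda_c-\lambda_{c'})^2},\tag{15}$$
where the constant $\kappa>0$ depends only on the normalization of time.

**Lemma 3.** *Let $N$ and $\Lambda$ be $3\times3$ diagonal matrices with strictly decreasing entries. Let $O\in SO(3)$ have density proportional to $\exp\operatorname{Tr}(NO\Lambda O^T)$, and put $\pi_{ac}=\mathbf E\,O_{ac}^2$. For each $N$ and almost every $\Lambda$,*
$$\pi_{11}>\pi_{21}\ge\pi_{31},\qquad\pi_{13}\le\pi_{23}\le\pi_{33}.$$

*Proof.* The matrix $H=N+W_1$ has density proportional to $\exp(\operatorname{Tr}(NH)-\frac12\operatorname{Tr}H^2)$. Its ordered spectrum $\Lambda$ therefore has a positive density. Given $\Lambda$, its eigenvector matrix has the law of $O$, up to the signs of the columns.

Fix $a\in\{1,2\}$, and subtract the solution of (15) for $z=e_{a+1}$ from the solution for $z=e_a$. The difference has sum zero, so we may write it as $(x,\,y-x,\,-y)$. Then (15) becomes
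$$\dot x=-(2r_{12}+r_{13})\,x+(r_{12}-r_{13})\,y,$$
$$\dot y=(r_{23}-r_{13})\,x-(2r_{23}+r_{13})\,y.$$
The initial value of $(x,y)$ is $(1,0)$ if $a=1$, and $(0,1)$ if $a=2$. Since $\lambda_1-\lambda_3$ is the largest gap, the off-diagonal coefficients are positive. The system thus preserves the quadrant $x,y\ge0$. For $a=1$, the inequality $\dot x\ge-(2r_{12}+r_{13})x$ also gives $x(1)>0$. Finally,
$$\mathbf E[x(1)\mid\Lambda]=\pi_{a1}-\pi_{a+1,1},\qquad\mathbf E[y(1)\mid\Lambda]=\pi_{a+1,3}-\pi_{a3},$$
which proves the lemma. ∎

*3) Conclusion.* The matrix $K=M^{1/2}G$ has density proportional to $\exp\operatorname{Tr}(NS^2)$, where $S^2=KK^T$ and $N=-\frac12M^{-1}$ has strictly decreasing entries. Multiplying $K$ on the left by a rotation preserves the Lebesgue measure and the $s_c$, and rotates the $v_c$. Given the $s_c$, the matrix $(v_1,v_2,v_3)$ therefore has, up to column signs, the law in Lemma 3 with $\Lambda=\operatorname{diag}(s_1^2,s_2^2,s_3^2)$. This $\Lambda$ is the ordered spectrum of a Wishart matrix, so its law is absolutely continuous and the lemma applies.

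The $\tau_c$ depend only on the $s_c$, and the rows of $(\pi_{ac})$ sum to one. By (11), $\Gamma_{aa}-\Gamma_{a+1,a+1}$ is thus a positive multiple of
$$\mathbf E\left[(\tau_1-\tau_2)(\pi_{a1}-\pi_{a+1,1})+(\tau_2-\tau_3)(\pi_{a+1,3}-\pi_{a3})\right].$$
Together with (14) and Lemma 3, this proves (13).

Now take $M$ and $M'$ diagonal with nonincreasing entries, and add $\varepsilon\operatorname{diag}(3,2,1)$ to both. Then (13) holds along the segment joining them. The sums $\Delta_k=\sum_{a\le k}(j_a'-j_a)$ are nonnegative by (2), and (11) gives
$$\dot F=(\Gamma_{11}-\Gamma_{22})\Delta_1+(\Gamma_{22}-\Gamma_{33})\Delta_2+\Gamma_{33}\Delta_3\ge0.$$
Letting $\varepsilon\to0$ proves $\theta(J')\le_{st}\theta(J)$.

For the last assertion, let $\bar j=\frac13\operatorname{Tr}J$ and $J\ne\bar jI$. For small $\eta>0$, the matrix $J_\eta=\operatorname{diag}(\bar j-\eta,\bar j,\bar j+\eta)$ comes from a suite with $M\succ0$ and satisfies (2) in place of $J'$. Hence $\theta(J_\eta)\le_{st}\theta(J)$. On the open segment from $J_\eta$ to $\bar jI$ we have $\dot F=\eta(\Gamma_{11}-\Gamma_{33})>0$, so the laws of $\theta(J)$ and $\theta(\bar jI)$ differ. ∎

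### F. Links with the comparison of experiments

If $RQ^T$ is a rotation by $\varphi$ about the unit vector $q$, then
$$\|M^{1/2}R-M^{1/2}Q\|^2=2(1-\cos\varphi)\,q^TJq.$$
So $J'\succeq J$ means that the map $M'^{1/2}R\mapsto M^{1/2}R$ is a contraction. This is why the results of Aishwarya and Li [8] and of Slepian [9] apply here. It does not mean that one suite can *simulate* the other in Blackwell's sense [10], that is, reproduce its data by a randomization that does not depend on $R$.

**Proposition 4.** *The suite $tM'$ can simulate the suite $tM$ for every $t>0$ if and only if $M'\succeq M$.*

*Proof.* Sufficiency is the linear argument of [11], and it is enough to treat $t=1$. Let $M'^+$ be the pseudo-inverse. If $M'\succeq M$, then $MM'^+B'$ has mean $MR$ and independent columns with covariance $MM'^+M\preceq M$. Adding independent Gaussian noise reproduces $B$, which is sufficient by (1).

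Conversely, let $e$ be a unit vector. Under the uniform prior, estimate the direction $R^Te$ by a unit vector $\hat x$, with score $\hat x^TR^Te$. We have $\int R\,dR=0$ and $\int\langle K,R\rangle R\,dR=K/3$. By (1), the best expected score for the suite $tM$ is, as $t\to0$,
$$e^{-t\operatorname{Tr}M/2}\,\mathbf E\left|\int R^Te\,\exp\left(\sqrt t\,\langle M^{1/2}G,R\rangle\right)dR\right|=\frac{\mathbf E|g|}3\sqrt{t\,e^TMe}+O(t),$$
where $g$ is a standard Gaussian vector. If $tM'$ simulates $tM$, its best score is at least as large. Hence $e^TM'e\ge e^TMe$. ∎

For example, three orthogonal sensors with $M=tI$ have $J=2tI$, and two more accurate ones with $M'=t\operatorname{diag}(2,2,0)$ have $J'=t\operatorname{diag}(2,2,4)$. By Theorem 1, the two sensors estimate the attitude strictly better for every $t>0$. Yet for small $t$ they estimate the direction $R^Te_3$ strictly worse.

The same example shows that the ordering fails on $O(3)$, although the information matrices are unchanged. There the two sensors cannot distinguish $R$ from $\operatorname{diag}(1,1,-1)R$, whereas the three sensors recover $R$ as $t\to\infty$.

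## III. Application to dynamic attitude filtering

Consider now the model of [3], with any finite number of sensors at each time:
$$\frac d{dt}R_t=R_t(\omega(t))_\times,\qquad Y_k^i=R_{t_k}^Td_k^i+V_k^i,\qquad V_k^i\sim\mathcal N\left(0,(\sigma_k^i)^2I\right).\tag{16}$$
The angular velocity is known exactly, the noises are independent, and the schedule $(t_k,d_k^i,\sigma_k^i)$ is fixed in advance. The information matrix at time $t_n$ is
$$J_n=\sum_{k\le n}\sum_i\frac{(d_k^i)_\times^T(d_k^i)_\times}{(\sigma_k^i)^2}.$$

**Proposition 5.** *Let $R_0$ have a matrix Fisher prior with parameter $A$. For the system (16), the error angle of the optimal filter at time $t_n$ has the law of $\theta(J_n,A)$, whatever the angular velocity.*

*Proof.* As in [3], write $R_t=R_0\Phi_t$, where $\Phi_t$ is a known rotation. Then $\Phi_{t_k}Y_k^i=R_0^Td_k^i+\Phi_{t_k}V_k^i$, and the rotated noises have the same joint law as the original ones. This is a static suite for $R_0$ with information matrix $J_n$. An estimate $\hat R_0$ corresponds to $\hat R_{t_n}=\hat R_0\Phi_{t_n}$, and the two have the same error, since $R_{t_n}\hat R_{t_n}^T=R_0\hat R_0^T$. ∎

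## IV. Links with Invariant Kalman filtering

Bonnabel and Barrau [3] consider two vector measurements at each time and initialize the IEKF by maximum likelihood from the first pair, assumed non-collinear. They prove that the covariance it returns is $P_n=J_n^{-1}$. Combining this with Theorem 1 and Proposition 5 gives the following.

**Proposition 6.** *Consider two such systems with the same matrix Fisher prior on $R_0$, and with possibly different motions and schedules. If the IEKF covariances satisfy $P_n'\preceq P_n$, then at step $n$ the optimal filter has a stochastically smaller error angle for the primed system.*

For the uniform prior, condition (2) on the inverse covariances is enough, and (3) gives bounds on every quantile of the error from $P_n$ alone. These statements concern the optimal filter, and we make no claim about the IEKF's own estimate.

Two natural strengthenings are false. Let $P=\mathbf E[\log(R\hat R^T)\log(R\hat R^T)^T]$ be the true error covariance under the uniform prior.

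First, $P$ is not monotone in $J$, although its trace is. For $M=\varepsilon I$ and $\varepsilon\to0$, the error becomes uniform on $SO(3)$, so $P\to(\pi^2/9+2/3)I$. For $M'=\varepsilon I+\ell ee^T$, let $\ell\to\infty$ and then $\varepsilon\to0$. By (12), $P\to\frac{\pi^2}3ee^T$. The additional sensor has increased the variance about its own axis.

Second, the scalar bound $\operatorname{Tr}J^{-1}$ does not rank the mean square errors. It equals $3/(8\varepsilon)$ for the suite $4\varepsilon I$, and it exceeds $1/(2\varepsilon)$ for the suite $M'$ above. In the same limit, the mean square errors tend to $\pi^2/3+2$ and $\pi^2/3$ respectively.

## V. Conclusion

For vector measurements in isotropic Gaussian noise and matrix Fisher priors, we have shown that the Loewner order of the intrinsic information matrices is exactly the order in which one suite of sensors has a stochastically smaller optimal error angle for every such prior. For the uniform prior, balancing the eigenvalues also reduces the error. This yields placements that are optimal at all noise levels, and sharp bounds that do not require unbiasedness. With noise-free gyroscopes, these comparisons can be read from the covariance of the IEKF.

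Two questions remain open. The Loewner comparison holds on every $SO(p)$, but our proof of the majorization result uses the axis-angle description of $SO(3)$. Also, with noisy gyroscopes the posterior leaves the matrix Fisher family, and we do not know whether the ranking persists.
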